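# Regret Minimization in Continuous Average Reward MDPs without a Noise Floor: Gevrey Smoothness Is the Threshold for Polynomial Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Markov Decision Processes (MDPs) with continuous states usually need either enough noise to make the transitions continuous in total variation, or a value function with a moderate Lipschitz constant. An unstable system with little noise may have neither. We study dynamics $s_{t+1}=F(s_t,a_t,\xi_t)$ on a cube of fixed dimension, with $F$ unknown, hidden uniform or Gaussian noise $\xi_t$, and Lipschitz rewards. The noise may enter non-additively, degenerately, or not at all. Suppose that the derivatives of $F$ of order $k$ are bounded by $M_k^k$. If $M_k$ grows polynomially (the Gevrey classes, which include analytic maps), we prove that a bounded bias span suffices for expected regret $O(T^{1-\gamma})$, where $\gamma>0$ depends only on the dimensions and the smoothness constants. In finite-horizon problems, the regret is polynomial in the horizon. Conversely, if $M_k$ is nondecreasing, at least $B_0k^2$ for an absolute constant $B_0$, and not polynomially bounded, no such $\gamma$ exists. The main step is a polynomial bound on a total variation eluder dimension of polynomial maps with hidden noise. We do not optimize $\gamma$, and the algorithm is not computationally efficient.

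## 1 Introduction

A reinforcement learning (RL) agent in a continuous state space may never visit the same state twice, so it can only explore efficiently if experience transfers between states. In the undiscounted setting, the standard way to ensure this is to assume that the transition kernel is Hölder continuous in *total variation* (TV) [2, 3, 4]. Under this assumption, and given a bound on the span of the optimal bias, Qian, Fruit, Pirotta and Lazaric [1] showed that an exploration bonus on a grid yields an implementable algorithm whose average regret decays polynomially.

Continuity in TV requires the noise to blur the difference between nearby states in a single step. None of the three continuous domains tested in [1] has this property. *MountainCar* is deterministic, *ShipSteering* has noise only in the heading, and *RiverSwim* can stay exactly in place with positive probability. What these domains do have, away from their boundaries, is very smooth equations of motion.

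In this paper we ask whether smooth equations can replace noise. The known evidence is negative. An unstable system amplifies a model error exponentially over $H$ steps. Maran et al. [5] proved that regret exponential in $H$ is unavoidable for Lipschitz dynamics, and their upper bound for smoother dynamics is also exponential in $H$ unless the kernel has a smooth density.

We show that the answer is positive above a precise level of smoothness. Let the derivatives of order $k$ of the dynamics be bounded by $M_k^k$, with the dimensions fixed and the rewards Lipschitz.

- If $M_k\le Bk^\kappa$ and the bias span is at most $c$, the expected regret is $O((1+c)T^{1-\gamma})$ for some $\gamma>0$ (Thm. 1). The learner does not need to know $c$. We assume no stability, no lower bound on the noise, and no continuity of the bias.
- Under the same smoothness, the expected regret over $N$ episodes of length $H$ is $O(H^C+N^{1-\gamma})$ (Thm. 2).
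- Among nondecreasing sequences $M_k\ge B_0k^2$, polynomial growth is also necessary for regret $O(T^{1-\gamma})$, already for deterministic systems with five actions (Thm. 3 and Cor. 1).

The algorithm is optimistic maximum likelihood [9], applied to observations perturbed by an exponentially small artificial noise. The difficulty is to show that few wrong models can be consistent with the data and still mislead the learner somewhere new. At exponentially fine resolution, the law of the next state may mix atoms, thin curved sheets and diffuse parts, and many different maps produce the same law. We handle this by associating a logarithmic potential with each model and continuing it to *complex* states (Prop. 1).

These results are statistical. The algorithm searches a net of exponential size, and when the kernel is continuous in TV the exponents in [1, 2] should be expected to be much better than ours. Hard resets and discontinuous rewards are not covered, so the theorems apply only to smoothed versions of the domains above. App. A discusses further related work.

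## 2 Preliminaries

The state space is $\mathcal S=[0,1]^n$. The action space $\mathcal A\subseteq[0,1]^{d-n}$ is compact and may be finite. We write $x=(s,a)\in[0,1]^d$ and measure distances in the supremum norm. The dynamics are
$$s_{t+1}=F(x_t,\xi_t),\qquad F:[0,1]^d\times\Xi\to\mathcal S .$$
The noise $\xi_t\in\Xi\subseteq\mathbb R^m$ is *not observed* and is independent of the past and of $x_t$. Its $m\ge1$ coordinates are independent, and each is known to be either uniform on $[0,1]$ or standard Gaussian. Since $F$ is unknown, the effect of the noise is unknown as well. The reward $r_t\in[0,1]$ has conditional mean $r(x_t)$.

We write $P_Fv(x)=\mathbb E\,v(F(x,\xi))$ and $sp(v)=\sup v-\inf v$. The optimal expected reward over $H$ steps is $V_H(s)$.

**Definition 1.** *For $M=(M_k)_{k\ge1}$ with $M_k\in[1,\infty]$, the class $\mathcal C(M)$ consists of the smooth maps $F$ as above whose partial derivatives of order $k$ in $(x,\xi)$ are bounded by $M_k^k$, for every $k\geq1$.*

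**Learning Problem.** Both $F$ and $r$ are unknown. The regret of an algorithm $\mathfrak A$ along a single trajectory is $\Delta(\mathfrak A,T)=\sum_{t\le T}(g^*-r_t)$, where $g^*$ is the optimal gain.

**Assumption 1 (bias span).** *There is a measurable $h^*$ with $sp(h^*)\le c$ and $h^*(s)+g^*=\sup_a\{r(s,a)+P_Fh^*(s,a)\}$ for all $s$.*

Iterating this equation gives
$$V_H(s)\ge Hg^*-c.\tag{1}$$

**Assumption 2 (Gevrey dynamics).** *For known $B,\kappa\ge1$, we have $F\in\mathcal C(M)$ with $M_k=Bk^\kappa$, and $r$ is $B$-Lipschitz.*

By Cauchy's estimates, a map with a bounded holomorphic extension to a complex neighborhood of fixed width has $\kappa=1$. Taking $\kappa>1$ also allows cutoffs and smooth saturations. It further allows $F$ to be constant in $\xi$ on part of $\Xi$, which produces atoms.

In Sec. 3, the constants $C$, $u_0$ and $\gamma$ depend only on $(n,d,m,B,\kappa)$. The value of $C$ may change between occurrences.

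## 3 D-OMLE: optimistic likelihood with dithering

We describe the algorithm for $N$ episodes of length $H$, whose initial states may depend arbitrarily on the past. In the average reward problem, the episodes are consecutive blocks of the trajectory.

### 3.1 The Algorithm

Fix an integer $u\ge\max\{H,\ln N,u_0\}$ and let $\sigma=e^{-u^2}$. Let $\zeta$ be uniform on $[0,1]^n$ and independent of $\xi$. The *dithered kernel* $p_F(x)$ is the law of $F(x,\xi)+\sigma\zeta$. It has a density $p_F(y|x)$.

The analysis uses polynomial counterparts of these kernels.

**Definition 2.** *Fix $K\ge2$, $\sigma\in[e^{-K},1]$ and a $K$-Lipschitz probability density $\varpi$ on $[0,1]^m$. A polynomial map $f:\mathbb R^{d+m}\to\mathbb R^n$ is* admissible *if it has degree at most $K$ and is bounded by $2$ on the unit cube. We denote by $\mu_f(x)$ the law of $f(x,\xi)+\sigma\zeta$ with $\xi\sim\varpi$.*

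**Lemma 1** (proof in App. D). *For $M_k=Bk^\kappa$ and $u\ge u_0$, there are $K\in[2u^3,u^C]$, a density $\varpi$, and a finite set $\mathcal N\subset\mathcal C(M)$ with $\ln|\mathcal N|\le u^C$, with the following property. For every $F\in\mathcal C(M)$ there are $F_0\in\mathcal N$ and an admissible $f$ such that, for all $x$,*
$$\mathrm{TV}(p_F(x),p_{F_0}(x))\le e^{-4u},\qquad \mathrm{TV}(p_F(x),\mu_f(x))\le e^{-4u}.$$

Rewards are handled by a count-based bonus on a grid, as in [1]. Split $[0,1]^d$ into cells of side $u^{-2}$. Let $n_k(I)$ and $\bar r_k(I)$ be the number of visits to cell $I$ and its average reward before episode $k$. Define
$$\tilde r_k(x)=\min\Big\{1,\ \min_{I:\,n_k(I)>0}\Big[\bar r_k(I)+\sqrt{2u/n_k(I)}+Bu^{-2}+B\,\mathrm{dist}(x,I)\Big]\Big\}.$$
This function is $B$-Lipschitz. We write $V_h^{F',r'}$ for the optimal $h$-step value under dynamics $F'$ and reward $r'$.

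> **Input:** $H$, $N$, $u$. Set $b=\ln|\mathcal N|+2u$.
>
> **For** episodes $k=1,\dots,N$ **do**
> 1. For $F'\in\mathcal N$, compute $\ell_k(F')=\sum_t\ln p_{F'}(y_t|x_t)$ over all earlier steps.
> 2. Set $\mathcal N_k=\{F'\in\mathcal N:\ell_k(F')\ge\max_{\mathcal N}\ell_k-b\}$.
> 3. Observe the initial state $s^k$ and choose $F_k\in\arg\max_{F'\in\mathcal N_k}V_H^{F',\tilde r_k}(s^k)$.
> 4. Follow the optimal $H$-step policy of $(F_k,\tilde r_k)$. After each step, draw a fresh $\zeta_t$ and store $y_t=s_{t+1}+\sigma\zeta_t$.

*Figure 1: D-OMLE. The dither is added to the stored data and does not affect the system.*

### 3.2 Optimism

Let $F_0\in\mathcal N$ approximate the true $F$ as in Lem. 1, and put $\delta(F',x)=\mathrm{TV}(p_{F'}(x),p_{F_0}(x))$.

Consider $V=V_h^{F',r'}$ with $h\le H$, $F'\in\mathcal C(M)$, and $r'$ a $B$-Lipschitz reward in $[0,1]$. It takes values in $[0,H]$, and by induction on $h$ it is $uB(nB)^u$-Lipschitz. Extend $V$ to $\mathbb R^n$ by projecting onto $\mathcal S$. For $u\ge u_0$, dithering changes its expectation by at most $e^{-u}/2$. Hence, for any dynamics $F_1,F_2$,
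$$|P_{F_1}V(x)-P_{F_2}V(x)|\le H\,\mathrm{TV}(p_{F_1}(x),p_{F_2}(x))+e^{-u}.\tag{2}$$

**Lemma 2.** *With probability at least $1-4e^{-2u}$, the following hold for all $k$.*

*(a) $\sum_t\delta(F_k,x_t)^2\le3b$, where the sum is over the steps before episode $k$.*

*(b) $\tilde r_k\ge r$ everywhere, and $\tilde r_k\le r+Cu^{-2}$ on cells with $n_k(I)\ge u^5$.*

*(c) $V_H^{F_k,\tilde r_k}(s^k)\ge V_H(s^k)-1/u$.*

*Proof.* For the analysis, draw a bit $e_t$ equal to $1$ with probability $\min\{1,p_{F_0}(y_t|x_t)/p_F(y_t|x_t)\}$. All bits equal $1$ except with probability at most $NHe^{-4u}\le e^{-2u}$.

Fix $F'\in\mathcal N$. Let $R_t=p_{F'}(y_t|x_t)/p_{F_0}(y_t|x_t)$ if $e_t=1$, and $R_t=0$ otherwise. Conditionally on the past and on $x_t$,
$$\mathbb ER_t\le1,\qquad \mathbb E\sqrt{R_t}\le\int\sqrt{p_{F'}p_{F_0}}\le e^{-\delta(F',x_t)^2/2}.$$
Apply Ville's inequality to the two resulting supermartingales and take a union bound over $\mathcal N$. Outside a further event of probability $2e^{-2u}$, for all $k$ and $F'$,
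$$\ell_k(F')-\ell_k(F_0)\le b,\qquad \ell_k(F')-\ell_k(F_0)+\sum_t\delta(F',x_t)^2\le2b .$$
The first inequality gives $F_0\in\mathcal N_k$. The second gives (a), because $\ell_k(F_k)\ge\ell_k(F_0)-b$.

By Azuma's inequality, the sum of $r_t-r(x_t)$ over the first $j$ visits to a cell exceeds $\sqrt{2uj}$ in absolute value with probability at most $2e^{-4u}$. A union bound over the $u^{2d}$ cells and $j\le ue^u$ gives (b), with failure probability at most $e^{-2u}$.

Finally, (2), (b) and induction give $V_h^{F_0,\tilde r_k}\ge V_h-h(He^{-4u}+e^{-u})$. Since $F_0\in\mathcal N_k$, this proves (c). $\square$

### 3.3 Regret Analysis of D-OMLE

**Theorem 1.** *There are $C,\gamma>0$, depending only on $(n,d,m,B,\kappa)$, such that under Asm. 1 and 2, for every $T\geq 1$, D-OMLE tuned for $T$ satisfies*
$$\mathbb E\,\Delta(\text{D-OMLE},T)\le C(1+c)\,T^{1-\gamma}.$$
*The tuning does not use $c$.*

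**Theorem 2.** *Under Asm. 2 alone, for all $H,N\ge1$ and any adaptively chosen initial states, D-OMLE with a suitable $u$ satisfies*
$$\mathbb E\Big[\sum_{k=1}^NV_H(s^k)-\sum_{t=1}^{NH}r_t\Big]\le C\big(H^C+N^{1-\gamma}\big).$$

Both theorems rest on the next statement, which bounds a two-scale version of the eluder dimension [7].

**Proposition 1.** *There is $C_0=C_0(n,d,m)$ with the following property, for all $K,\sigma,\varpi$ as in Def. 2. Let $f_0,f_1,\dots,f_\ell$ be admissible and let $x_1,\dots,x_\ell\in[0,1]^d$. Suppose that for every $i\geq 1$,*
$$\mathrm{TV}(\mu_{f_i}(x_j),\mu_{f_0}(x_j))\le K^{-C_0}\ \ \text{for all } j<i,\qquad \mathrm{TV}(\mu_{f_i}(x_i),\mu_{f_0}(x_i))\ge1/K .$$
*Then $\ell\le K^{C_0}$.*

The law $\mu_f(x)$ can change completely when $x$ moves by $e^{-K}$. A direct covering argument would therefore only give an exponential bound.

**Proof sketch (full proof in App. C).** We first construct polynomially many polynomials $q_l(x,y)$, depending only on $f_0$, whose signs detect any TV discrepancy from $f_0$. With $q=\prod_lq_l$, consider the potential $\Phi_f(x)=\mathbb E\ln|q(x,f(x,\xi)+\sigma\zeta)|$. At real points it depends only on the law $\mu_f(x)$, so it is nearly determined wherever $f$ agrees with $f_0$. It is also defined at complex points.

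If $\ell$ is large, two points $x_j,x_i$ with $j<i$ lie close together on a holomorphic disc on which $\Phi_{f_i}$ barely exceeds its value at $x_j$. By Jensen's formula, for most values of the noise no $q_l$ vanishes on the inner half of that disc. The signs at $x_i$ then match those at $x_j$, so agreement with $f_0$ passes from $x_j$ to $x_i$. This is a contradiction.

*Proof of Thm. 2.* Call episode $k$ *bad* if it visits a cell with $n_k(I)<u^5$, or a point $x$ with $\delta(F_k,x)>u^{-3}$. There are at most $u^{2d+5}$ episodes of the first kind.

For each episode $k$ of the second kind, pick one such point $x^k$. On the event of Lem. 2, at most $12bK^{2C_0}$ earlier picked points $x^j$ have $\delta(F_k,x^j)>K^{-C_0}/2$. We can thus color these episodes greedily with at most $12bK^{2C_0}+1$ colors, so that $\delta(F_k,x^j)\le K^{-C_0}/2$ whenever $j<k$ have the same color.

Replace $F_0$ and each $F_k$ by their polynomial approximations from Lem. 1. This changes each distance by at most $2e^{-4u}$, so for $u\ge u_0$ every color class satisfies the hypotheses of Prop. 1. In total, at most $u^C$ episodes are bad.

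At a step of episode $k$ with $h$ steps to go, the action satisfies $V_h^{F_k,\tilde r_k}(s_t)=\tilde r_k(x_t)+P_{F_k}V_{h-1}^{F_k,\tilde r_k}(x_t)$. Summing over the episode gives
$$\mathbb E\Big[V_H^{F_k,\tilde r_k}(s^k)-\sum_tr_t\Big]=\mathbb E\sum_t\Big[(\tilde r_k-r)(x_t)+(P_{F_k}-P_F)V_{h-1}^{F_k,\tilde r_k}(x_t)\Big].$$
The sum on the right is always at most $H(H+1)$. On the event of Lem. 2, for an episode that is not bad, (2) bounds it by
$$H\big(Cu^{-2}+H(u^{-3}+e^{-4u})+e^{-u}\big)\le C/u.$$
The failure event contributes at most $CNH^2e^{-2u}\le C$. With Lem. 2(c), the expected regret is at most $CN/u+u^{C_1}$ for a constant $C_1\ge1$.

Take $\gamma=1/(C_1+1)$ and $u=\max\{H,\lceil N^\gamma\rceil,u_0\}$, with $u_0$ large enough that $u\ge\ln N$ for every $N$. The bound becomes $C(H^{C_1}+N^{1-\gamma})$. $\square$

*Proof of Thm. 1.* Take $H=\lceil T^\gamma\rceil$ and $N=\lfloor T/H\rfloor$, and act arbitrarily in the remaining steps. By (1) and the last bound,
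$$\mathbb E\Delta\le cT/H+H+C(H^{C_1}+T^{1-\gamma})\le C(1+c)T^{1-\gamma}.\qquad\square$$

## 4 Necessity of Gevrey smoothness

If derivatives may grow faster, the dynamics can hide a narrow perturbation and amplify it later. The construction below is in the spirit of the finite-horizon lower bound of [5]. Throughout this section, $\mathcal A=\{0,\frac14,\frac12,\frac34,1\}$.

**Theorem 3.** *There is an absolute constant $B_0$ such that the following holds. Let $M$ be nondecreasing with $M_j\ge B_0j^2$ for all $j$, and let $k,T\geq1$ satisfy $M_k\ge(4T)^{10}$. For every algorithm $\mathfrak A$, there are a deterministic $F\in\mathcal C(M)$, a known $1$-Lipschitz reward and an initial state, such that Asm. 1 holds with $c=1$ and*
$$\mathbb E\Delta(\mathfrak A,T)\ge\frac{T}{80\,k\log_2(4T)}-1 .$$

*Proof.* We use one state coordinate and send any others to $0$. Let $\chi:\mathbb R\to[0,1]$ equal $1$ on $[-\frac12,\frac12]$, vanish outside $(-1,1)$, and satisfy $|\chi^{(j)}|\le(Cj^{3/2})^j$ for $j\geq 1$. Such cutoffs exist [24, Sec. 1.3–1.4].

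Let $\mathcal K$ be the set of numbers in $[0,1]$ whose base-5 digits all lie in $\{1,3\}$. The initial state is $1/4=0.111\ldots$ in base 5. Put $p=\lceil\log_2T\rceil+1$. For $w\in\{1,3\}^p$, let $s_w$ have the digits $w$ followed by ones. The five actions are:

- *Write $j$*, for $j\in\{1,3\}$: $s\mapsto(s+j)/5$.
- *Read*: $s\mapsto(5s-1)\chi(10s-3)+(5s-3)\chi(10s-7)$.
- *Test*: $s\mapsto s+\frac14\,5^{-kp}\chi(5^p(s-s_w))$.
- *Collect*: $s\mapsto1/4$, with reward $\max\{0,\frac1{10}-|s-\frac12|\}$.

All other rewards are zero. If action $a_i$ has map $F_i$, set $F(s,a)=\sum_i\chi(8(a-a_i))F_i(s)$.

*Smoothness.* Let $B_1$ be a large absolute constant. The derivatives of order $j$ of the term containing $s_w$ are at most $5^{-kp}(B_15^pj^{3/2})^j$. Those of the rest of $F$ are at most $(B_1j^{3/2})^j$. For $j\le k$, the first bound is at most the second. For $j>k$,
$$M_j\ge M_k^{1/4}(B_0j^2)^{3/4}\ge5^pB_0^{3/4}j^{3/2}.$$
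Hence $F\in\mathcal C(M)$ once $B_0^{3/4}\ge2B_1$.

*Gain and bias.* Call a finite action sequence a *cycle* if its last action, and no other, is Collect. Let $g^*$ be the supremum of reward divided by length over cycles from $1/4$. Let $h^*(s)$ be the supremum of reward minus $g^*$ times length over cycles from $s$.

Writing $w$ and then testing turns all digits after position $kp$ into twos. After $kp$ reads the state is $1/2$, where Collect pays $1/10$. This cycle has length at most $4kp$, so $g^*\ge1/(40kp)$. Long cycles have smaller ratios, so the supremum is attained and $h^*(1/4)=0$. Splitting a cycle at its first action gives the optimality equation. Also $-\frac1{10}\le h^*\le\frac1{10}$.

*Regret.* Run $\mathfrak A$ on the system in which Test is the identity. The state stays in $\mathcal K$ and every reward is zero. The points $s_w$ are at least $2\cdot5^{-p}$ apart, so each step can distinguish this system from at most one $w$.

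For uniformly random $w$, the two runs therefore coincide with probability at least $1-T2^{-p}\ge\frac12$, and then the regret is $Tg^*$. In every case it is at least $-sp(h^*)$. Some $w$ thus has expected regret at least $Tg^*/2-1$, and $p\le\log_2(4T)$. $\square$

**Corollary 1.** *Let $M$ be nondecreasing with $M_k\ge B_0k^2$. Consider the MDPs with these five actions, $F\in\mathcal C(M)$, $1$-Lipschitz rewards and bias span at most $1$. Their minimax expected regret is $O(T^{1-\gamma})$ for some $\gamma>0$ if and only if $M_k\le Bk^\kappa$ for some $B,\kappa$ and all $k$.*

*Proof.* Sufficiency is Thm. 1. If $M$ is not polynomially bounded, then for every integer $R\geq1$ there are arbitrarily large $k$ with $M_k\ge(4k^R)^{10}$. For $T=k^R$, Thm. 3 gives regret $\Omega(T^{1-1/R}/\log T)$. $\square$

In particular, if only finitely many derivatives are bounded, so that $M_k=\infty$ for some $k$, Thm. 3 gives regret $\Omega(T/\log T)$.

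## 5 Conclusion

In fixed dimension and under a span bound, Gevrey dynamics can be learned at a polynomial rate however unstable they are and however degenerate the noise is. Within the scale of classes in Cor. 1, no weaker smoothness suffices. We have not determined the best exponent, although Thm. 3 shows that it must tend to zero as $\kappa$ grows. It also remains open whether such rates can be reached efficiently given a planning oracle.

---

**Structure of the appendix.** App. A compares the results with earlier work. App. B collects the tools on polynomials, App. C proves Prop. 1, and App. D proves Lem. 1.

## A Extended Related Work

**Smoothing kernels.** The average reward bounds of [1, 2, 3, 4] require continuity in TV. In finite horizon, Maran et al. [6] obtain a polynomial dependence on $H$ when the Bellman operator maps bounded functions to smooth ones, and describe this as the largest class then known to allow it. The transition assumptions in the recent minimax analysis [15] bound the state-occupancy densities. These conditions exclude general deterministic systems, which Asm. 2 allows.

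**Regular value functions.** The bounds of [8, 12] allow little or no noise. They scale with a Lipschitz constant of the value function, which can be exponential in $H$ under Asm. 2. Contraction in Wasserstein distance controls this constant in the average reward setting [13], but rules out instability.

**Additive Gaussian noise.** The closest positive result is that of Kakade et al. [10]. They treat finite-horizon kernelized dynamics with additive isotropic Gaussian noise, and use the noise itself in place of a Lipschitz value function. A non-episodic counterpart under stability conditions appears in [11]. In those models, closeness in TV amounts to closeness of the means, so linear algebra controls exploration. This reduction is unavailable when hidden noise enters through an unknown nonlinear map.

**General complexity measures.** The works [7, 9, 14] reduce regret to eluder-type quantities. Lem. 2 and the counting argument in Thm. 2 follow that template. Our contribution is Prop. 1 and the threshold it implies.

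**Geometric tools.** Lem. 4 is an elementary relative of doubling coverings [20] and complex cells [21]. It uses Montel's theorem as in the $\lambda$-lemma [22]. The volume estimate in Lem. 5 is a form of the quantitative Sard theorem [19]. Bounding a potential through high-degree products goes back to Siciak [25].

## B Results on polynomials

In App. B and C, constants depend only on the numbers of variables. We write $\|G\|$ for the supremum of $|G|$ on the real unit cube.

A *sign cell* of a family of real polynomials is a set on which each of them has a prescribed sign in $\{-,0,+\}$. A function has *complexity at most $\beta$* if it is constant on each sign cell of a family of at most $\beta$ polynomials of degree at most $\beta$. The complexity of a set is that of its indicator. We take $\beta\ge2$ and use five standard facts.

- **(P1)** Remez inequality [16]. A nonzero real polynomial $G$ of degree at most $D$ on $[0,1]^k$ satisfies $\mathrm{vol}\{|G|\le e^{-t}\|G\|\}\le4ke^{-t/D}$.
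- **(P2)** The absolute values of the coefficients of such a $G$ sum to at most $e^{CD}\|G\|$.
- **(P3)** Cylindrical decomposition [17, Ch. 5 and 11]. A set defined from sets of complexity $\beta$ by a first-order formula of fixed length has complexity at most $\beta^C$. If a coordinate projection of a set of complexity $\beta$ has finite fibers, the fiber cardinality is at most $\beta^C$ and has complexity at most $\beta^C$.
- **(P4)** A function of complexity $\beta$ is constant on all but a fraction $\beta^C/J$ of the closed cubes in the grid of side $1/J$ on the unit cube. Indeed, each exceptional cube meets the zero set of a nonzero defining polynomial, and the tube bound of [18] applies.
- **(P5)** Crofton bound [19, Ch. 5]. A subset of the unit cube of complexity $\beta$ and dimension at most $n$ has $n$-dimensional Hausdorff measure at most $\beta^C$.

Let $\mathbb D$ be the open unit disc.

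**Lemma 3.** *Let $g$ be holomorphic and zero-free on $\mathbb D$, with $|g|\le e^\Lambda$ and $\Lambda\ge1$. For $|t|\le1/(200\Lambda)$,*
$$|g(t)-g(0)|\le\tfrac1{20}\max\{|g(0)|,e^{-\Lambda}\}.$$

*Proof.* The function $\Lambda-\log g$ has nonnegative real part. Let $a=\Lambda-\ln|g(0)|$. The Borel–Carathéodory inequality gives $|\log g(t)-\log g(0)|\le4|t|a$, so
$$|g(t)-g(0)|\le e^{\Lambda-a}(e^{4|t|a}-1).$$
For $a\le2\Lambda$, this is at most $|g(0)|(e^{0.04}-1)$. The right side is nonincreasing in $a\ge2$, so for $a>2\Lambda$ it is at most $e^{-\Lambda}(e^{0.04}-1)$. $\square$

Lem. 3 extends to polydiscs by restricting to complex lines through the center.

**Lemma 4 (zero-free charts).** *Let $P$ be a nonzero real polynomial in $d$ variables of degree at most $\beta$. There are at most $\beta^C$ holomorphic maps*
$$\varphi:\mathbb D^d\to\{z\in\mathbb C^d:|z|_\infty\le3,\ P(z)\ne0\}$$
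*such that the sets $\varphi(\frac12\mathbb D^d)$ cover $[0,1]^d$, except for a set of volume at most $e^{-\beta}$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Write $z=(z',z_d)$. Replace $P$ by the squarefree part of $z_d(z_d-1)P$, which only enlarges its zero set. The resultant in $z_d$ of $P$ and $\partial P/\partial z_d$ is a nonzero polynomial in $z'$ of degree at most $\beta'=2(\beta+2)^2$. Apply the induction hypothesis to it with parameter $\beta'$, and let $\varphi$ be one of its charts.

Over $\varphi$, the leading coefficient of $P$ does not vanish and its roots are simple. Since the polydisc is simply connected, the roots of $P(\varphi(t),\cdot)$ are holomorphic functions $\rho(t)$. They are pairwise distinct everywhere, and two of them are the constants $0$ and $1$.

All other roots omit $0$ and $1$. By Montel's theorem, such functions are equicontinuous in the spherical metric. There is therefore an absolute $r_0\le\frac12$ such that, for $t_0\in\frac12\mathbb D^{d-1}$ and $|t-t_0|_\infty<r_0$:

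- a *near* root, meaning $|\rho(t_0)|\le5$, satisfies $|\rho(t)-\rho(t_0)|\le\frac1{10}$;
- every other root satisfies $|\rho(t)|>4$.

Put $\Lambda=2\beta+3$ and $r=r_0/(200\Lambda)$. By Lem. 3, the difference $g$ of two near roots satisfies
$$|g(t)-g(t_0)|\le\tfrac1{20}\max\{|g(t_0)|,e^{-\Lambda}\}\qquad\text{for }|t-t_0|_\infty<r.\tag{3}$$

Choose at most $\beta^C$ centers $t_0$ whose open $r/2$-neighborhoods cover $\frac12\mathbb D^{d-1}$. Also choose $O(\Lambda)$ numbers $w_0$ such that every complex $w$ with $e^{-\Lambda}\le|w|\le1$ satisfies $|w-w_0|<|w_0|/20$ for one of them.

Consider a point $(x',x_d)$ of the cube such that $x'=\varphi(t_1)$ with $t_1\in\frac12\mathbb D^{d-1}$ for some chart $\varphi$, and $x_d$ is at distance at least $e^{-\Lambda}$ from every root. By Fubini's theorem, the remaining points have volume at most $e^{-\beta'}+2(\beta+2)e^{-\Lambda}\le e^{-\beta}$.

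Pick $t_0$ within $r/2$ of $t_1$. Let $\rho$ be the root closest to $x_d$ at $t_1$, and put $w=x_d-\rho(t_1)$. Since $0$ and $1$ are roots, $|w|\le\frac12$, so $\rho$ is a near root. Pick $w_0$ for $w$ and define
$$(t,v)\mapsto\big(\varphi(t),\ \rho(t)+w_0(1+v/10)\big),\qquad|t-t_0|_\infty<r,\ |v|<1 .$$
After rescaling $t$, this is a map on $\mathbb D^d$ that covers $(x',x_d)$ from $\frac12\mathbb D^d$. At most $\beta^C$ maps arise in this way.

It remains to check that the last coordinate avoids every root. Its modulus is below $3$, so it avoids the roots that are not near. It also differs from $\rho$. For another near root $\rho'$, put $g=\rho-\rho'$ and $A=|w+g(t_1)|$. Then $A\ge|w|\ge e^{-\Lambda}$ and $|g(t_1)|\le2A$. By (3), $\max\{|g(t_0)|,e^{-\Lambda}\}\le2.2A$, and hence $|g(t)-g(t_1)|\le0.22A$. Also $|w_0(1+v/10)-w|\le0.16A$. The distance from the last coordinate to $\rho'(t)$ is therefore at least $A/2>0$. $\square$

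## C Proof of Proposition 1

Here "poly" denotes a positive quantity bounded by $K^C$. Each occurrence is determined by the quantities introduced before it, and its bound is uniform over admissible maps and over $x$.

Let $\omega=(\xi,\zeta)\in\Omega=[0,1]^{m+n}$. Its density is $\varpi(\xi)\le K+1$. Write $Y_f(x,\omega)=f(x,\xi)+\sigma\zeta$. A subscript $0$ refers to $f_0$.

### C.1 Witnessing the total variation distance

**Lemma 5.** *For admissible $f$ and $x\in[0,1]^d$, the density of $\mu_f(x)$ is within $\varepsilon=1/(32K)$ in $L^1$ of a function of complexity poly.*

*Proof.* Let $Y=Y_f(x,\cdot)$, and let $\mathcal J(\omega)$ be the largest absolute value of an $n\times n$ minor of its Jacobian matrix. The minor in $\zeta$ and (P2) give $\sigma^n\le\mathcal J\le e^{\rm poly}$. We can thus partition $\Omega$ into poly sets $R$ of complexity poly, on each of which one fixed minor attains $\mathcal J$ and
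$$(1-\varepsilon/4)\,t_R\le\mathcal J\le t_R,\qquad w_R\le\varpi\le w_R+\varepsilon/4$$
for constants $t_R>0$ and $w_R\ge0$. The function $\sum_R(w_R/t_R)\mathcal J\mathbb 1_R$ is within $\varepsilon/2$ of $\varpi$ in $L^1(\Omega)$.

Fix $R$. Write $\omega=(v',v)$, where $v'$ consists of the $n$ coordinates of the chosen minor. Let
$$\nu_R(y,v)=\#\{v':(v',v)\in R,\ Y(v',v)=y\}.$$
The minor does not vanish on $R$, so these semialgebraic fibers are discrete and hence finite. By (P3), the values and the complexity of $\nu_R$ are at most poly. By a change of variables in $v'$, the image of $\mathcal J\mathbb 1_R\,d\omega$ under $Y$ has density $\int\nu_R(y,v)\,dv$.

Replace this integral by the average of $\nu_R(y,v)$ over the centers $v$ of a grid of side $1/J$. By (P4), the error is at most ${\rm poly}/J$ for every $y$. It is zero outside $Y(R)$.

We claim that $\mathrm{vol}\,Y(R)\le{\rm poly}\cdot t_R$. Let $Z$ consist of the lexicographically smallest point in each nonempty fiber of $Y$ on the closure of $R$. By (P3), $Z$ has complexity poly. The map $Y$ is injective on $Z$, so $\dim Z\le n$, and $Y(Z)\supseteq Y(R)$. By the Cauchy–Binet formula, the $n$-dimensional Jacobian of $Y$ along $Z$ is at most $Ct_R$. The area formula and (P5) prove the claim.

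Multiply the grid averages by $w_R/t_R$ and sum over $R$. The total additional $L^1$ error is at most ${\rm poly}/J$, which is below $\varepsilon/2$ for a suitable $J={\rm poly}$. The sum has complexity poly. $\square$

**Lemma 6.** *There is a grid on $\Omega$ with poly closed cubes such that, for all admissible $f$ and all $x\in[0,1]^d$, some union $U$ of its cubes satisfies*
$$\mathrm{TV}(\mu_f(x),\mu_0(x))\le\mathbb P(\omega\in U)-\mu_f(x)\big(Y_0(x,U)\big)+\frac1{4K}.$$

*Proof.* Let $g_0,g_f$ be the approximations from Lem. 5. The set $A=\{g_0>g_f\}$ has complexity poly, and
$$\mu_0(x)(A)-\mu_f(x)(A)\ge\mathrm{TV}(\mu_f(x),\mu_0(x))-4\varepsilon.$$
The preimage of $A$ under $Y_0(x,\cdot)$ also has complexity poly. Let $U$ be the union of the grid cubes contained in it. By (P4), a grid of side $1/{\rm poly}$ ensures $\mathbb P(\omega\in U)\ge\mu_0(x)(A)-1/(8K)$. Since $Y_0(x,U)\subseteq A$, the claim follows. $\square$

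For each cube $I$ of this grid, the set $\{(x,y):x\in[0,1]^d,\ y\in Y_0(x,I)\}$ has complexity poly by (P3). Hence there are nonzero real polynomials $q_1,\dots,q_Q$ in $(x,y)$, with number and degrees at most poly, such that:

> **(S)** For $x\in[0,1]^d$ and any union $U$ of grid cubes, whether $y\in Y_0(x,U)$ depends only on $U$ and the signs of $q_1(x,y),\dots,q_Q(x,y)$.

### C.2 The logarithmic potential

For $z\in\mathbb C^d$, define
$$G_{f,l}(z,\omega)=q_l(z,Y_f(z,\omega)),\qquad G_f=\prod_{l\le Q}G_{f,l},\qquad\Phi_f(z)=\mathbb E\ln|G_f(z,\omega)| .$$
Let $D={\rm poly}$, with $D\geq1$, bound the degree of $G_f$. We have
$$q_l(x,y)=G_{0,l}\big(x,(0,(y-f_0(x,0))/\sigma)\big).$$
Thus $G_{0,l}\not\equiv0$, and we can scale $q_l$ so that $\|G_{0,l}\|=1$. The same identity and (P2) then bound the coefficients of $q_l$ by $e^{\rm poly}$.

It follows that there is $\Gamma_1={\rm poly}$ with two properties, for all admissible $f$ and all $\omega\in\Omega$. The coefficients of $G_f(\cdot,\omega)$ have absolute sum at most $e^{\Gamma_1}$, and $|G_{f,l}(z,\omega)|\le e^{\Gamma_1}$ for $|z|_\infty\le3$.

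Let $x$ be real with $G_f(x,\cdot)\not\equiv0$, and put $X=\ln\|G_f(x,\cdot)\|-\ln|G_f(x,\omega)|\ge0$. Integrating (P1) gives
$$\mathbb EX^2\le D_1^2:=8(m+n)(K+1)D^2 .\tag{4}$$
Now fix
$$\theta=\frac1{100K},\qquad\eta=\frac{\theta^2}{48D_1^2},\qquad\alpha=\frac\theta{D_1^2}.$$

**Lemma 7.** *Let $x\in[0,1]^d$ satisfy $\Phi_0(x)>-\infty$ and $\mathrm{TV}(\mu_f(x),\mu_0(x))\le3\eta$. Then*
$$|\Phi_f(x)-\Phi_0(x)|\le\theta,\qquad\mathbb E|G_f(x,\omega)|^\alpha\le e^{\alpha(\Phi_f(x)+\theta)}.$$

*Proof.* The variables $\ln|G_f|$ and $\ln|G_0|$ are the same function of $Y_f$ and of $Y_0$ respectively. They can therefore be coupled to agree on an event $\mathcal E$ of probability at least $1-3\eta\ge\frac12$. In particular, $G_f(x,\cdot)\not\equiv0$.

By (4), both variables have variance at most $D_1^2$. By Cauchy–Schwarz on the complement of $\mathcal E$, each centered variable has integral over $\mathcal E$ at most $D_1\sqrt{3\eta}$ in absolute value. Subtracting gives $|\Phi_f-\Phi_0|\,\mathbb P(\mathcal E)\le2D_1\sqrt{3\eta}=\theta/2$, which proves the first claim.

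For the second, $e^{-\alpha X}\le1-\alpha X+\alpha^2X^2/2$ gives $\mathbb Ee^{-\alpha X}\le\exp(-\alpha\mathbb EX+\alpha\theta)$. $\square$

### C.3 Finding a holomorphic disc

We take $C_0$ large enough that $K^{-C_0}\le\eta$, and derive a contradiction when $\ell$ exceeds a certain poly. First we fix further parameters, in this order.

1. The map $x\mapsto\mu_f(x)$ is $e^{\rm poly}$-Lipschitz in TV. This follows from (P2), because shifting $\sigma\zeta$ by $v$ costs at most $n|v|_\infty/\sigma$. Choose $\varrho=e^{-\rm poly}$ so that moving $x$ by $\varrho$ changes every $\mu_f(x)$ by at most $\eta$.

2. Applying (P1) to each $G_{0,l}$ shows that $\{x:\|G_0(x,\cdot)\|\le e^{-Qt}\}$ has volume at most $CQe^{-t/D}$. By (4), there is $\Gamma_0={\rm poly}$ such that $-\Gamma_0\le\Phi_0\le0$ on the cube, outside a set of volume at most $\varrho^d/3$.

3. For an integer $W$, let $\psi(z)$ be the vector of the $E\le(WD+1)^d$ monomials of degree at most $WD$. Put
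$$\lambda=e^{-W(\Gamma_0+\Gamma_1)},\qquad L=4E^2+6EW(\Gamma_0+\Gamma_1).$$
Since $E$ and $L$ grow polynomially in $W$ and $K$, we can choose $W={\rm poly}$ such that
$$2\sqrt E\,(L+1)\le e^{\alpha\theta W}.\tag{5}$$

For a finite set $\mathcal B\subset[0,1]^d$, define
$$\Sigma_{\mathcal B}=\lambda^2I+\sum_{x\in\mathcal B}\psi(x)\psi(x)^{\mathsf T},\qquad\psi^{\mathcal B}=\Sigma_{\mathcal B}^{-1/2}\psi,\qquad P_{\mathcal B}=\prod_{k\le E}\big((\psi_k^{\mathcal B})^2+4\big).$$
Split $[-\Gamma_0,0]$ into poly intervals of length at most $\theta$, called *colors*. For each $\mathcal B$, fix charts for $P_{\mathcal B}$ from Lem. 4. We use a common $\beta={\rm poly}$, large enough that $e^{-\beta}$ times the number of colors is at most $\varrho^d/3$.

Each color keeps its own set $\mathcal B$, initially empty. Process $i=1,\dots,\ell$ as follows.

- Move $x_i$ by at most $\varrho$ within the cube, so that $\Phi_0(x_i)\ge-\Gamma_0$ and, for the current set $\mathcal B$ of every color, $x_i$ is covered as in Lem. 4. This is possible because the available volume is at least $\varrho^d$ and at most $2\varrho^d/3$ is excluded.
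- Let $\mathcal B$ be the set of the color containing $\Phi_0(x_i)$. If $|\psi^{\mathcal B}(x_i)|_2>1$, add $x_i$ to $\mathcal B$.
- Otherwise, record the color, the set $\mathcal B$, one of its charts $\varphi$, and a point $t_i\in\frac12\mathbb D^d$ with $\varphi(t_i)=x_i$.

After these moves,
$$\mathrm{TV}(\mu_{f_i}(x_j),\mu_0(x_j))\le3\eta\ \ (j<i),\qquad\mathrm{TV}(\mu_{f_i}(x_i),\mu_0(x_i))\ge\frac1K-2\eta>\frac1{2K}.\tag{6}$$

Each addition at least doubles $\det\Sigma_{\mathcal B}$. Bounding the determinant by the trace gives $2^{|\mathcal B|}\le(1+|\mathcal B|\lambda^{-2})^E$. Since $\log_2(1+y)\le2\sqrt y$, this yields $|\mathcal B|\le L$. So only poly points are added, and only poly triples (color, $\mathcal B$, $\varphi$) are recorded.

Choose $\Lambda={\rm poly}$ such that
$$\Lambda\ge\Gamma_0+1+D_1/\theta+Q\Gamma_1,\qquad|\psi_k^{\mathcal B}(z)|+2\le e^\Lambda\ \text{ for all }\mathcal B,\ k,\ |z|_\infty\le3 .$$
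The second condition can be met because $\Sigma_{\mathcal B}\succeq\lambda^2I$. Put $r_1=1/(400\Lambda)$.

If $\ell$ exceeds a suitable poly, the pigeonhole principle gives $j<i$ with the same triple and $|t_i-t_j|_\infty\le r_1^2$. Define
$$z(\tau)=\varphi\big(t_j+\tau(t_i-t_j)/r_1\big).$$
This map is holomorphic near the closed unit disc, with $z(0)=x_j$ and $z(r_1)=x_i$.

Each function $\psi_k^{\mathcal B}-2\sqrt{-1}$ is zero-free on the chart, and $|\psi_k^{\mathcal B}(x_j)|\le1$. Apply Lem. 3 on the polydisc of radius $\frac12$ around $t_j$. It gives $|\psi_k^{\mathcal B}(z(\tau))|\le2$ for $|\tau|\le1$. By Cauchy–Schwarz, every real polynomial $\Pi=v^{\mathsf T}\psi$ then satisfies
$$|\Pi(z(\tau))|\le2\sqrt E\,\Big(\lambda^2|v|_2^2+\sum_{x\in\mathcal B}\Pi(x)^2\Big)^{1/2}\qquad\text{for }|\tau|\le1 .\tag{7}$$

### C.4 Completing the proof

Let $f=f_i$ and $\phi=\Phi_0(x_j)\ge-\Gamma_0$. The points of $\mathcal B$ and $x_j$ all precede $x_i$ and share a color. By (6) and Lem. 7,
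$$\Phi_f(x_j)\ge\phi-\theta,\qquad\mathbb E|G_f(x,\omega)|^\alpha\le e^{\alpha(\phi+3\theta)}\quad(x\in\mathcal B).\tag{8}$$

**The potential is almost maximal at the center.** Draw independent copies $\omega_1,\dots,\omega_W$ of $\omega$, and apply (7) to $\Pi=\prod_{k\le W}G_f(\cdot,\omega_k)$. Its coefficient vector satisfies $\lambda|v|_2\le e^{-W\Gamma_0}\le e^{W\phi}$.

Raise (7) to the power $\alpha\le1$, use the subadditivity of $y\mapsto y^{\alpha/2}$, and take expectations. Independence, (8) and (5) give
$$\big(\mathbb E|G_f(z(\tau),\omega)|^\alpha\big)^W\le2\sqrt E\,(L+1)\,e^{\alpha W(\phi+3\theta)}\le e^{\alpha W(\phi+4\theta)}.$$
By concavity of the logarithm, for $|\tau|\le1$,
$$\Phi_f(z(\tau))\le\phi+4\theta\le\Phi_f(x_j)+5\theta .\tag{9}$$

**Zeros are rare.** Almost surely $G_f(x_j,\omega)\ne0$. Let $\mathcal Z$ be the event that $\tau\mapsto G_f(z(\tau),\omega)$ has a zero with $|\tau|\le\frac12$. Jensen's formula gives
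$$(\ln2)\,\mathbb 1_{\mathcal Z}\le\frac1{2\pi}\int_{|\tau|=1}\ln|G_f(z(\tau),\omega)|\,|d\tau|-\ln|G_f(x_j,\omega)| .$$
The integrand is bounded above, so we may take expectations under the integral. By (9), $\mathbb P(\mathcal Z)\le5\theta/\ln2\le8\theta$.

**Signs are preserved.** By (4), (8) and Markov's inequality, with probability at least $1-\theta$,
$$\ln|G_f(x_j,\omega)|\ge-\Gamma_0-1-D_1/\theta.$$
Every factor is at most $e^{\Gamma_1}$ in modulus, so on this event $|G_{f,l}(x_j,\omega)|\ge e^{-\Lambda}$ for all $l$. If in addition $\mathcal Z$ does not occur, Lem. 3 applies to each factor on $|\tau|<\frac12$ and gives
$$|G_{f,l}(x_i,\omega)-G_{f,l}(x_j,\omega)|\le\tfrac1{20}|G_{f,l}(x_j,\omega)| .$$
These values are real. So with probability at least $1-9\theta$, every $q_l$ has the same sign at $(x_i,Y_f(x_i,\omega))$ as at $(x_j,Y_f(x_j,\omega))$.

**Contradiction.** By (S) and (6), every union $U$ of grid cubes satisfies
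$$\begin{aligned}\mu_f(x_i)\big(Y_0(x_i,U)\big)&\ge\mu_f(x_j)\big(Y_0(x_j,U)\big)-9\theta\\&\ge\mu_0(x_j)\big(Y_0(x_j,U)\big)-9\theta-3\eta\ \ge\ \mathbb P(\omega\in U)-12\theta .\end{aligned}$$
Lem. 6 now gives $\mathrm{TV}(\mu_f(x_i),\mu_0(x_i))\le12\theta+\frac1{4K}<\frac1{2K}$, contradicting (6). Hence $\ell\le{\rm poly}$. None of the parameters above depends on $C_0$, so we may enlarge $C_0$ to obtain $\ell\le K^{C_0}$. $\square$

## D Polynomial approximation (proof of Lem. 1)

Restrict each Gaussian coordinate to $[-u,u]$, which discards probability at most $2me^{-u^2/2}$. Rescale the resulting box to $[0,1]^m$, and let $\varpi$ be the density of the conditioned noise. It is $u^C$-Lipschitz. In the new coordinates, the derivatives of $F$ of order $k$ are at most $(2uBk^\kappa)^k$.

Jackson's theorem [23, Ch. 4] gives an absolute constant $C_J\geq1$ with the following property. For $\nu\ge2k$, every $g\in C^k[0,1]$ is within $(C_J/\nu)^k\sup|g^{(k)}|$ of a polynomial of degree $\nu$. Chebyshev interpolation has operator norm $O(\ln\nu)$. Interpolating $F$ in one variable at a time therefore has error at most
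$$C(\ln\nu)^{d+m}\,(2C_JuBk^\kappa/\nu)^k.$$
Take $k=u^3$ and $\nu=\lceil2e^2C_JuBk^\kappa\rceil$. For $u\ge u_0$, the error is at most $e^{-u^3}$. The interpolant $f$ is admissible for some $K\in[2u^3,u^C]$ that does not depend on $F$.

The admissible maps form a ball of radius $2$ in a normed space of dimension at most $n(K+1)^{d+m}$. It can be covered by at most $\exp(u^C)$ balls of radius $e^{-u^3}$. For each ball containing the interpolant of some member of $\mathcal C(M)$, put one such member in $\mathcal N$. Every $F$ is then within $4e^{-u^3}$ of some $F_0\in\mathcal N$ on the box.

Coupling the noise shows that both TV distances in the lemma are at most
$$4ne^{-u^3}/\sigma+2me^{-u^2/2},$$
which is below $e^{-4u}$ for $u\ge u_0$. $\square$
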